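# The closing price of a bargaining market: universal asymptotics for the kinetic Eid souk with regular data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behaviour of the kinetic bargaining model of Riane and David, assuming that both sides concede and that asking prices are bounded by an affine function of costs. Unless one side vanishes or shrinks to a single atom, the market converges in total variation, at rate $O(1/t)$, to a state with no mutually profitable trade. For regular data, whose reservation prices in particular have positive continuous densities on the trading range, we find the exact asymptotics, provided that both sides survive. Survival is automatic for such data when buyers and sellers are equally numerous. The final bracket is then a single price, the distance to the final state is equivalent to $(1-\theta^2)/t$, and the late transaction prices follow a fixed law at the scale $t^{-\theta+o(1)}$. This law and the exponent $\theta\in(1/2,2/3)$ depend neither on the data nor on the concession rates.

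## 1 Introduction

In the competitive picture of a market, all goods change hands at one price. Chamberlin's experiments [4] showed that bilateral bargaining behaves differently: prices are dispersed, and trades tend to outnumber the competitive volume. Bergstrom [2] proved a theorem supporting this excess of trades, and Gode and Sunder [5] studied traders constrained only by their reservation prices. One may still ask whether a market which opens with many prices closes with one, and how fast.

Kinetic models make this question precise. Burger, Caffarelli, Markowich and Wolfram [3] derived the price formation model of Lasry and Lions [7] from a Boltzmann-type equation, in the limit of frequent transactions. In that model, traders switch sides after a transaction. Riane and David [8] introduced a model of the Moroccan sheep souks in which traders make concessions and leave once they have traded.

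Their main theorem [8, Theorem 4.3] is the closest earlier result. For compactly supported data, it gives narrow convergence of the two populations, with an error bounded by the tail of a dissipation integral and no explicit rate. If both sides survive, the highest remaining offer $p_-$ is at most the lowest remaining asking price $p_+$. The absence of profitable trades is deduced under the additional hypothesis $p_-<p_+$. The December 2026 version observes that the limit need not be stationary when $p_-=p_+$, and that the bracket can stay away from the Walrasian price even for vanishing concessions.

We show that, for regular data, the case $p_-=p_+$ is the only one which occurs, and we describe it. Our main results are the following.

i. In Section 3, we prove a strict comparison principle for a nonlinear Goursat problem. We also construct the solution of
$$U'(z)=-U(z)\int_0^1U(-sz)\,ds,\qquad U(0)=1,$$
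which defines the constants $L=\int_0^\infty U$ and $\theta=1/(1+L)$.

ii. In Section 4.1, we assume bounded mark-ups and concessions on both sides, but neither compact support nor $p_-<p_+$. Unless one side vanishes or shrinks to a single atom, the limit is exhausted and convergence holds in total variation at rate $O(1/t)$ (Theorem 4.2).

iii. In Sections 4.2 and 4.3, we also assume that the data are regular (Assumption 4.3) and that both sides survive, which we prove for balanced markets. Then $p_-=p_+$, and we determine the exact rate of convergence, the law of the last prices and the exponent of the final densities (Theorem 4.6).

The exponent $\theta$ is not fixed by dimensional analysis: this is self-similarity of the second kind in the sense of Barenblatt [1]. We use several classical tools: tagged particles [9], Hall-type counting inequalities, the fluctuation lemma [6], and blow-up combined with a maximum principle.

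## 2 The Eid sheep market model

### 2.1 Agents and the bargaining rule

We recall the model of [8]. A buyer has an offer $x$ and a reservation price $v$, with $0\le x\le v$. A seller has an asking price $y$ and a cost $c$, with $0\le c\le y$. At each meeting, concession rates $(a,b)$ are drawn from a probability measure $\Lambda$ on $[0,1]^2$. If $y\le x$, the agents trade at the price $y$. Otherwise they compute
$$x'=\min\big(v,\,x+a(y-x)\big),\qquad y'=\max\big(c,\,y-b(y-x)\big).$$
They trade at the price $y'$ if $x'\ge y'$, and separate with their new prices if $x'<y'$. Agents who trade leave the market. We denote by $\chi$ the indicator of a separation. For $y>x$, a trade occurs if and only if
$$a+b\ge1,\qquad c\le v,\qquad (1-b)y+bx\le v,\qquad (1-a)x+ay\ge c. \tag{1}$$

We call an agent *firm* if his price equals his reservation price, and *flexible* otherwise. The following facts are immediate.

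- **(F1)** Offers never decrease, asking prices never increase, and firm agents stay firm. A trade requires $c\le v$. Two firm agents with $c\le v$ trade at the price $c$.
- **(F2)** If a buyer is present and flexible after a meeting, then $a<1$ and $x'=(1-a)x+ay$. If moreover $y\ge q$ and $a\ge a_0$, then $(q-x')^+\le(1-a_0)(q-x)^+$.

Reversing the price axis exchanges buyers and sellers and preserves $\chi$. The *mirror* of a statement is the one obtained by this exchange.

### 2.2 The kinetic equation

We normalize the meeting rate $\beta$ to $1$; in general, $t$ is to be replaced by $\beta t$. With $\pi_t=f(t)\otimes g(t)\otimes\Lambda$, the distributions of buyers and sellers solve
$$\frac d{dt}\int\phi\,df=\int\big(\chi\,\phi(x',v)-\phi(x,v)\big)\,d\pi_t,\qquad \frac d{dt}\int\psi\,dg=\int\big(\chi\,\psi(y',c)-\psi(y,c)\big)\,d\pi_t. \tag{2}$$
We write $\|\cdot\|$ for the total variation norm. The only result that we need from [8] is the following.

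**Theorem 2.1** ([8, Proposition 3.2 and Theorem 3.3]). *For finite nonnegative measures $f_0,g_0$, system (2) has a unique global solution which is $C^1$ for $\|\cdot\|$. It is nonnegative, and its masses satisfy $N_b'=N_s'=-\Gamma$, where $\Gamma(t)=\int(1-\chi)\,d\pi_t$.*

Let $N_b^\infty,N_s^\infty$ be the limits of the masses. We say that *both sides survive* if both limits are positive. The volume still to be traded is
$$V(t)=N_b(t)-N_b^\infty=\int_t^\infty\Gamma .$$
The measure of transaction prices is $h(t)=\int_0^th'$, where $h'(t)$ is the image of $(1-\chi)\pi_t$ by the transaction price. It increases to a limit $h_\infty$, and $\|h(t)-h_\infty\|=V(t)$.

We denote by $\mu_t$ the $v$-marginal of $f(t)$ and by $\nu_t$ the $c$-marginal of $g(t)$. The residual demand and supply are
$$D_t(p)=\mu_t([p,\infty)),\qquad S_t(p)=\nu_t([0,p]).$$

### 2.3 Tagged agents

A *tagged buyer* receives marks $(y,c,a,b)$ from a Poisson process of intensity $dt\,g(t)\otimes\Lambda$, and applies the bargaining rule until he trades. Start him from $f_0$. His distribution at time $t$, restricted to the event that he is present, solves the first equation of (2) with $g$ given. This equation is linear with a bounded operator, so that this distribution is $f(t)$. Tagged sellers are defined in the same way.

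**Lemma 2.2.** *The measures $f(t),g(t)$ converge narrowly to limits $f_\infty,g_\infty$, and $\mu_t,\nu_t$ decrease to their marginals $\mu_\infty,\nu_\infty$. Moreover, the following statements and their mirrors hold.*

1. *A buyer with reservation price $v$ is present at time $t$ with probability at least $\exp(-\int_0^tS_{t'}(v)\,dt')$.*
2. *For every $p$, $V(t)\le D_t(p)+\nu_t([0,p))$.*
3. *If $\mu_\infty((p,q])=0$, then $\mu_t((p,q])\le S_t(q)$.*
4. *If both sides survive, then $p_-:=\operatorname{ess\,sup}_{f_\infty}x\ \le\ p_+:=\operatorname{ess\,inf}_{g_\infty}y$.*

*Proof.* The price of a tagged agent is monotone and bounded, and his reservation price is constant. Dominated convergence gives the limits.

Items 1 to 3 follow from (F1). A buyer stays as long as he receives no mark with $c\le v$. Every trade removes a buyer with $v\ge p$ or a seller with $c<p$. Every trade of a buyer with $v\le q$ removes a seller with $c\le q$.

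Finally, the set $\{x>y\}$ is open, so that $f_\infty\otimes g_\infty(x>y)\le\liminf\Gamma=0$. ∎

## 3 Existence and uniqueness of the closing profile

### 3.1 A Goursat problem

A *control* is a measurable function on $[0,1]$ which lies between two positive constants. Given controls $\xi,\eta$, we consider, for $0\le s\le1$ and $z\ge0$,
$$A(s,z)=\int_0^s\xi(s')\Psi(s',z)\,ds',\qquad B(s,z)=\int_0^s\eta(s')\Phi(s',z)\,ds', \tag{3}$$
where
$$\Phi(s,z)=\int_0^ze^{-A(s,z')}dz',\qquad \Psi(s,z)=\int_0^ze^{B(s,z')}dz'.$$
In Section 4, $e^{-A}$ and $e^B$ will describe the buyers and the sellers just above the closing price.

**Lemma 3.1.** *Problem (3) has a unique continuous solution. The number $\mathcal I[\xi,\eta]=\Phi(1,\infty)$ is finite, and $\mathcal I[k\xi,k\eta]=\mathcal I[\xi,\eta]/k$ for $k>0$. Let $W(s,z)=\int_0^z\Psi e^{-A}dz'$. Then $W(s,\infty)$ is finite and continuous on $(0,1]$, and $\frac d{ds}\Phi(s,\infty)=-\xi\,W(s,\infty)$ almost everywhere.*

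*Proof.* Let the controls lie in $[1/K,K]$. For each $Z$, (3) is a differential equation in $C([0,Z])^2$ whose right-hand side is Lipschitz on bounded sets. The a priori bounds
$$0\le B\le Kz,\qquad sz/K\le A\le Kze^{Kz}$$
give global existence and uniqueness.

They also give $\Phi\le\min(z,K/s)$, hence $B\le C+C\log(1+z)$ and $\Psi e^{-A}\le C(1+z)^Ce^{-sz/K}$. The claims on $W$ follow from $\partial_s\Phi=-\xi W$ by dominated convergence. Finally, $(A,B)(s,kz)$ solves (3) with the controls $(k\xi,k\eta)$. ∎

### 3.2 Comparison principle

System (3) is not cooperative: increasing $A$ decreases $B$. It becomes so when two solutions are compared at equal values of $\Phi$ rather than of $z$.

**Proposition 3.2 (Strict comparison).** *If $\xi\ge\tilde\xi$ and $\eta\ge\tilde\eta$, then $\mathcal I[\xi,\eta]\le\mathcal I[\tilde\xi,\tilde\eta]$. Equality holds only if $\xi=\tilde\xi$ and $\eta=\tilde\eta$ almost everywhere.*

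*Proof. Step 1: change of variable.* Tildes refer to the solution with the controls $(\tilde\xi,\tilde\eta)$. Define $\zeta(s,z)$ by
$$\tilde\Phi(s,\zeta)=\Phi(s,z),$$
so that $\zeta(0,z)=z$. Fix $Z$, and let $[0,s_1]$ be an interval on which $\zeta(\cdot,Z)$ exists. On $[0,s_1]\times[0,Z]$, with the tilded functions evaluated at $(s,\zeta)$,
$$\partial_z\zeta=e^{\tilde A-A},\qquad \partial_s\zeta=e^{\tilde A}\big(\tilde\xi\tilde W-\xi W\big).$$
Set $\Delta=A+B-\tilde A-\tilde B$. Changing variables in the integrals,
$$\Psi-\tilde\Psi=\int_0^ze^B\big(1-e^{-\Delta}\big)dz',\qquad W-\tilde W=\int_0^z(\Psi-\tilde\Psi)\,e^{-A}dz'. \tag{4}$$
At every common Lebesgue point of the controls, the chain rule gives
$$\partial_s\Delta=(\xi\Psi-\tilde\xi\tilde\Psi)+(\eta-\tilde\eta)\Phi+\Xi\,(\xi W-\tilde\xi\tilde W). \tag{5}$$
Here $\Xi$ is the value of $e^{\tilde A}\partial_z(\tilde A+\tilde B)$ at $(s,\zeta)$. It is bounded on the rectangle, and nonnegative by (3).

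*Step 2: weak comparison.* Let $d(s)=\max_{z\le Z}\max(-\Delta(s,z),0)$. By (4) and (5), $\partial_s\Delta\ge-Cd(s)$. Since $\Delta(0,\cdot)=0$, Gronwall's lemma gives $d=0$.

Hence $\zeta\le\tilde\Psi\le\Psi\le Ze^{KZ}$. This bound does not depend on $s_1$, so that $\zeta(\cdot,Z)$ extends to $[0,1]$ by the implicit function theorem. As $Z$ is arbitrary, we obtain $\Delta\ge0$ everywhere and
$$\Phi(s,\infty)\le\tilde\Phi(s,\infty)\qquad\text{for }0<s\le 1. \tag{6}$$

*Step 3: strictness.* Suppose that the controls differ on a set of positive measure. By (4) and (5),
$$\Delta(1,z)\ge\int_0^1\big((\xi-\tilde\xi)\Psi+(\eta-\tilde\eta)\Phi\big)ds>0\qquad\text{for }z>0.$$
If equality held in (6) at $s=1$, then $\zeta(1,z)\to\infty$ as $z\to\infty$, and (4) would give $W(1,\infty)>\tilde W(1,\infty)$. By Lemma 3.1, the function $\tilde\Phi(s,\infty)-\Phi(s,\infty)$ would be strictly increasing near $s=1$. It vanishes at $s=1$, so it would be negative just before, which contradicts (6). ∎

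**Corollary 3.3 (The profile).** *There is a unique $U\in C^1(\mathbb R)$ such that*
$$U'(z)=-U(z)\int_0^1U(-sz)\,ds,\qquad U(0)=1. \tag{7}$$
*For $\xi=\eta=1$, the solution of (3) is given by $e^{-A}=U(sz)$ and $e^B=U(-sz)$. The constant $L=\int_0^\infty U=\mathcal I[1,1]$ lies in $(1/2,1)$. The function $G(z)=U(-z)\int_z^\infty U$ satisfies*
$$\int_0^\infty G=L,\qquad\int_{-\infty}^0G=L^2+L. \tag{8}$$

*Proof.* For $\xi=\eta=1$ and $0<k\le1$, the pair $(A,B)(ks,z/k)$ also solves (3). Thus $A$ and $B$ depend only on $sz$. Set $U(z)=e^{-A(1,z)}$ and $U(-z)=e^{B(1,z)}$ for $z\ge0$. Differentiating (3) in $z$ gives (7). Conversely, a solution of (7) is positive and yields a solution of (3), whence uniqueness.

Since $0<B\le z$ for $s,z>0$, we have $z<A(1,z)\le e^z-1$ for $z>0$. Therefore
$$1>L\ge\int_0^\infty\frac{e^{-w}}{1+w}\,dw>\frac12,$$
the last inequality being Jensen's.

By Fubini's theorem and (7),
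$$\int_0^\infty G=\int_0^\infty U(z)\int_0^zU(-z')\,dz'\,dz=-\int_0^\infty zU'(z)\,dz=L.$$
Likewise, $\int_{-\infty}^0G=\int_0^\infty U(z)\big(L+\int_0^zU(-z')\,dz'\big)dz=L^2+L$. ∎

From now on, we set
$$\theta=\frac1{1+L}\in\Big(\frac12,\frac23\Big),\qquad\text{so that}\qquad \theta^2L(L+2)=1-\theta^2 .$$

## 4 Long-time behaviour

**Assumption 4.1.**

- **(A1)** There is $R$ such that $y\le R(1+c)$ for $g_0$-almost every seller.
- **(A2)** There is $a_0\in(0,1)$ such that $\Lambda(a\ge a_0)>0$ and $\Lambda(b\ge a_0)>0$.

Condition (A1) is weaker than the compact support required in [8], and is preserved in time. Condition (A2) is the same as in [8]. Below, $C$ denotes positive constants which depend only on $f_0,g_0$ and $\Lambda$.

### 4.1 Convergence to an exhausted market

**Theorem 4.2.** *Assume (A1) and (A2). Assume that neither $f_\infty$ nor $g_\infty$ has the form $M\delta_{(p,p)}$ with $M\ge0$. Then there is $\lambda>0$ such that:*

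1. *A tagged agent is present and flexible at time $t$ with probability at most $Ce^{-\lambda t}$, uniformly over the initial states allowed by (A1).*
2. *The limit is exhausted: $x=v<c=y$ for $f_\infty\otimes g_\infty$-almost every pair.*
3. *Both $\|f(t)-f_\infty\|$ and $\|g(t)-g_\infty\|$ are equal to $V(t)+O(e^{-\lambda t})$, and $\limsup_{t\to\infty}tV(t)\le2$.*

*Proof. Step 1: dispersed prices make the other side firm.* Suppose that $g_\infty(y<q_1)>0$ and $g_\infty(y>q_2)>0$ for some $q_1<q_2$. For large $t$, the $g(t)$-masses of these two open sets are bounded below. Choose $k$ such that $(1-a_0)^kq_2\le q_2-q_1$.

Consider the event that, in a given unit interval of time, a buyer receives $k$ marks with $y>q_2$ and $a\ge a_0$, followed by a mark with $y<q_1$. By (F2), after the $k$ marks he is gone, or firm, or offers at least $q_1$. In the last case he trades at the final mark, if not before. These events are independent for disjoint intervals, and their probabilities are bounded below for large times. This proves item 1 for buyers, and $f_\infty$ is then carried by $\{x=v\}$.

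The mirror argument applies to sellers if $f_\infty(x<q_1)>0$ and $f_\infty(x>q_2)>0$. Indeed, after $k$ marks with $x<q_1$ and $b\ge a_0$, a flexible seller satisfies
$$y\le q_1+(1-a_0)^kR(1+c)\le q_1+(1-a_0)^kR(1+y).$$
This forces $y\le q_2$ for a value of $k$ which does not depend on the seller.

*Step 2: prices are dispersed on both sides.* Suppose that, on one side, the limiting prices all take the same value. By hypothesis, this side is not entirely firm. By Step 1, the limiting prices of the other side also take a single value. Thus $f_\infty$ is carried by $\{x=p_-\}$ and $g_\infty$ by $\{y=p_+\}$. By hypothesis again, there are $\delta,M>0$ such that
$$f_\infty(v>p_-+\delta)\ge2M,\qquad g_\infty(c<p_+-\delta)\ge2M .$$

If $p_-<p_+$, a seller receives infinitely many marks with $x<(p_-+p_+)/2$ and $b\ge a_0$. If he never trades, his limiting price is at most $\max(c,(p_-+p_+)/2)$ by (F2). This contradicts the second inequality. Hence $p_-=p_+=:p$.

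Let $x_t$ be a median offer of the buyers with $v>p+\delta$ present at time $t$. Let $y_t$ be a median asking price of the sellers with $c<p-\delta$. Both tend to $p$, so that $q=(x_t+y_t)/2$ lies in $(p-\delta,p+\delta)$ for large $t$. We claim that, for some $\epsilon>0$ independent of $t$,
$$f(t')(x\ge q)\ge\epsilon-V(t),\qquad g(t')(y\le q)\ge\epsilon-V(t)\qquad\text{for all }t'\ge t+1. \tag{9}$$
At time $t$, the buyers with $v>p+\delta$ and $x\ge x_t$ have mass at least $M$. If $x_t\ge y_t$, they already offer at least $q$.

Suppose now that $x_t<y_t$. Throughout $[t,t+1]$, the sellers with $y\ge y_t$ have mass at least $Me^{-N_b(0)}$, as one sees by counting those who meet nobody. Choose $k$ with $(1-a_0)^k\le1/2$. With a probability bounded below, each of our buyers receives $k$ marks with $y\ge y_t$ and $a\ge a_0$ during $[t,t+1]$. By (F2), he is then gone or offers at least $q$.

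In both cases, the mass which leaves after $t$ is at most $V(t)$. This proves the first half of (9), and the second is its mirror. Fixing $t$ with $V(t)<\epsilon/2$, we obtain $\Gamma(t')\ge\epsilon^2/4$ for all $t'\ge t+1$. This is impossible, since $\Gamma$ is integrable. Step 1 therefore applies to both sides, and item 1 holds.

*Step 3: the rate.* Up to $O(e^{-\lambda t})$, $f(t)$ is the image of $\mu_t$ on the diagonal, and $f_\infty$ is the image of $\mu_\infty$. Since $\|\mu_t-\mu_\infty\|=V(t)$, the first part of item 3 follows for $f$, and likewise for $g$. By (F1) and item 1,
$$\big\|h'(t)-D_t(p)\,\nu_t(dp)\big\|\le Ce^{-\lambda t}. \tag{10}$$
Hence $\mu_\infty\otimes\nu_\infty(c\le v)\le\liminf\Gamma=0$, which proves item 2.

By Lemma 2.2(2), and integrating over the quantiles of $\nu_t$,
$$\int D_t\,d\nu_t\ge\int\big(V-\nu_t([0,p))\big)^+\nu_t(dp)\ge\int_0^V(V-s)\,ds=\frac{V^2}2 .$$
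Thus $Y=V+C\lambda^{-1}e^{-\lambda t}$ satisfies $Y'\le-V^2/2$. Whenever $Y\ge2/t$, this gives $(1/Y)'\ge\frac12-Cte^{-\lambda t}$. Therefore $t/2-1/Y$ is bounded above, and $\limsup tV\le2$. ∎

**Remark 4.1 (The excluded case).** The hypothesis on the limits cannot be dropped; the failure of stationarity in the touching case is already noted in [8]. Take $f_0=\delta_{(0,2)}$, $g_0=\delta_{(1,1)}$ and $\Lambda=\delta_{(1/4,1/4)}$. After $j$ meetings a buyer offers $1-(3/4)^j$, so that nobody ever trades. Then $f_\infty=\delta_{(1,2)}$ and $\|f(t)-f_\infty\|=2$ for all $t$. If $\mu_0$ and $\nu_0$ have no atoms, the hypothesis simply says that both sides survive.

### 4.2 Regular data

Let $\underline p=\inf\operatorname{supp}\nu_0$ be the lowest cost, and $\overline p=\sup\operatorname{supp}\mu_0\le\infty$ the highest reservation price of the buyers.

**Assumption 4.3.**

- **(A3)** We have $f_0=\kappa_b(v,dx)\,dv$ and $g_0=\kappa_s(c,dy)\,dc$. The finite measure $\kappa_b(v,\cdot)$ on $[0,v]$ has no atom except possibly at $v$. The finite measure $\kappa_s(c,\cdot)$ on $[c,R(1+c)]$ has no atom except possibly at $c$.
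- **(A4)** We have $\underline p<\overline p$. On the *trading range* $[\underline p,\overline p]\cap\mathbb R$, both kernels are nonzero and narrowly continuous.

The density of $\mu_t$ is
$$m(t,v)=\int\mathbb P_{x,v}(\text{present at }t)\,\kappa_b(v,dx).$$
We define the density $n(t,c)$ of $\nu_t$ in the same way. Both are $C^1$ and nonincreasing in $t$. We denote their limits by $m_\infty,n_\infty$.

**Lemma 4.4.** *Under (A3) and (A4), for each $t$, the functions $m(t,\cdot)$ and $n(t,\cdot)$ are continuous on $(\underline p,\overline p)$.*

*Proof.* Fix the marks. By (F2), as long as a buyer is present and flexible, his offer is a strictly increasing affine function of his opening offer. By (A3) and Fubini's theorem, the offers under $f(t)$ have no atoms. The same holds for the asking prices under $g(t)$.

Fix $p\in(\underline p,\overline p)$. Almost surely, the finitely many marks received before $t$ satisfy $y\ne p$ and $c\ne p$. For such a mark, consider $\chi$ as a function of $(x,v)$.

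- It is constant near $(p,p)$. Indeed, near this point, a trade occurs exactly when $y<p$, or when $b=1$ and $c<p$.
- By (1), it is constant near $(x,p)$ for all $x<p$, except at most three values.

The update of the offer is continuous in $(x,v)$. Hence, for almost every sequence of marks, the indicator of presence at time $t$ is continuous at $(x,p)$, except for finitely many opening offers $x<p$. These form a null set for $\kappa_b(p,\cdot)$.

By Fubini's theorem and dominated convergence, the probability of presence is continuous at $(x,p)$ for $\kappa_b(p,\cdot)$-almost every $x$. The narrow continuity of $\kappa_b$ then gives the continuity of $m(t,\cdot)$ at $p$. The proof for $n$ is the mirror one. ∎

**Proposition 4.5 (Survival).** *Assume (A1)–(A4).*

1. *If $N_b(0)=N_s(0)$, both sides survive.*
2. *If both sides survive, then $\underline p<p_-\le p_+<\overline p$.*

*Proof.* If item 1 fails, or if $p_-\le\underline p$ in item 2, then $\mu_\infty((\underline p,\infty))=0$; in the second case we use Theorem 4.2. Lemma 2.2 then gives, for $q>\underline p$,
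$$S_t(q)\ge\mu_t((\underline p,q])\ge e^{-tS_0(q)}\mu_0((\underline p,q]).$$
We first let $q\downarrow\underline p$. We also apply the second inequality at $\underline p+1/t$. By (A4), we obtain
$$\liminf_{q\downarrow\underline p}\frac{S_t(q)}{S_0(q)}\ge\frac{m(0,\underline p)}{n(0,\underline p)}>0\quad\text{for all }t,\qquad \int_0^\infty\mu_t((\underline p,q])\,dt=\infty\quad\text{for all }q>\underline p. \tag{11}$$

*(1)* Suppose that $N_b^\infty=N_s^\infty=0$, and fix $\underline p<q_1<q_2<\overline p$. Call a mark $(x,v,a,b)$ received by a seller

- *low* if $v\le q_1$ and $b\ge a_0$;
- *generous* if $x\ge q_2$, or if $a=1$ and $v\ge q_2$.

By (11), the low marks have infinite total intensity. A generous mark makes every seller with $y\le q_2$ trade. A firm seller with $c>q_2$ can trade only at a generous mark.

Suppose that the generous marks have infinite total intensity. By (A1) and (F2), a fixed number of low marks followed by a generous one removes every seller with $c\le q_1$. Hence $\sup_{\underline p<q\le q_1}S_t(q)/S_0(q)\to0$, which contradicts (11).

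Suppose that their total intensity is finite, and take a seller with $c>q_2$. With positive probability, he receives only low marks during $[0,1]$, enough of them to make him firm, and no generous mark afterwards. He then never trades. Thus $N_s^\infty>0$, which is again a contradiction.

*(2)* Suppose that $p_-\le\underline p$. Counting only the trades between firm agents, Theorem 4.2(1) gives
$$\frac d{dt}S_t(q)\le-D_t(q)S_t(q)+Ce^{-\lambda t}S_0(q).$$
We integrate this inequality and let $q\downarrow\underline p$. With $H(t)=\int_0^tD_{t'}(\underline p)\,dt'$, we find
$$\limsup_{q\downarrow\underline p}\frac{S_t(q)}{S_0(q)}\le e^{-H(t)}+C\int_0^te^{-\lambda t'}e^{H(t')-H(t)}\,dt'.$$
By the second part of (11), $H(t)\to\infty$. The right-hand side thus tends to $0$, which contradicts the first part of (11). The inequality $p_+<\overline p$ is the mirror statement if $\overline p<\infty$, and is trivial otherwise. ∎

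### 4.3 Main result

**Theorem 4.6 (Universal closing of the market).** *Assume (A1)–(A4). Assume that both sides survive, which is the case if $N_b(0)=N_s(0)$. Then:*

1. *The bracket is a single price: $p_-=p_+=:p_*$.*
2. *We have $t^2\,\Gamma(t)\to1-\theta^2$, and*
$$\lim_{t\to\infty}t\,\|f(t)-f_\infty\|=\lim_{t\to\infty}t\,\|g(t)-g_\infty\|=\lim_{t\to\infty}t\,\|h(t)-h_\infty\|=1-\theta^2 .$$
3. *Let $P_t$ be the price of a trade made at time $t$, with law $h'(t)/\Gamma(t)$. There is a function $\sigma(t)=t^{\theta+o(1)}$ such that the law of $\sigma(t)(P_t-p_*)$ converges in total variation to the law with density*
$$\frac{U(-z)}{L(L+2)}\int_z^\infty U(z')\,dz',\qquad z\in\mathbb R.$$
4. *As $z\downarrow0$, we have $m_\infty(p_*-z)=z^{L+o(1)}$ and $n_\infty(p_*+z)=z^{L+o(1)}$.*

*Proof.* Let $p_*$ be any point of $[p_-,p_+]$. Theorem 4.2 applies and gives $\mu_\infty([p_*,\infty))=\nu_\infty([0,p_*])=0$. We prove items 2 to 4 for this point, and deduce item 1 at the end.

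*Step 1: reduction to a perturbed Goursat problem.* By Proposition 4.5, we may choose $\delta\in(0,1]$ such that the window $[p_*-\delta,p_*+\delta]$ lies in $(\underline p,\overline p)$, and such that
$$\nu_\infty([0,p_*+\delta])<\lambda/2,\qquad\mu_\infty([p_*-\delta,\infty))<\lambda/2 .$$
By Lemma 2.2(1), $m$ and $n$ are at least $C^{-1}e^{-\lambda t/2}$ on the window.

A meeting with $c\le v$ ends with a trade unless one of the agents is flexible. Hence $0\le\partial_tm+S_tm\le Ce^{-\lambda t}$ on the window, and similarly for $n$. Therefore, on the window,
$$\partial_t\log m=-S_t(p)+\varepsilon_b,\qquad\partial_t\log n=-D_t(p)+\varepsilon_s,\qquad0\le\varepsilon_b,\varepsilon_s\le Ce^{-\lambda t/2}. \tag{12}$$
For $q=p_*+\delta$, we also have $\frac d{dt}D_t(q)\le-S_t(q)D_t(q)+Ce^{-\lambda t}$. By the choice of $\delta$, this yields $D_t(q)\le C\exp(-\int_0^tS_{t'}(q)\,dt')$. Together with the mirror bound, we get
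$$D_t(p_*+\delta)\le C\,m(t,p_*+\delta),\qquad S_t(p_*-\delta)\le C\,n(t,p_*-\delta). \tag{13}$$

We introduce the functions of time
$$\alpha=m(t,p_*),\qquad\gamma=n(t,p_*),\qquad r=\frac\alpha\gamma,\qquad\tau=\int_0^t\alpha,\qquad\sigma=\int_0^t\gamma,$$
$$I=\frac{D_t(p_*)}\alpha,\qquad J=\frac{S_t(p_*)}\gamma .$$
For $0\le z\le\delta$, we define $A^\pm(t,z)$ and $B^\pm(t,z)$ by
$$m(t,p_*+z)=\alpha e^{-A^+},\qquad n(t,p_*+z)=\gamma e^{B^+},$$
$$n(t,p_*-z)=\gamma e^{-A^-},\qquad m(t,p_*-z)=\alpha e^{B^-}.$$
Integrating (12) in time gives
$$A^+=\int_0^t\gamma\int_0^ze^{B^+}+R_1,\qquad B^+=\int_0^t\alpha\int_0^ze^{-A^+}+R_2. \tag{14}$$
The pair $(A^-,B^-)$ satisfies the same system with $\alpha$ and $\gamma$ exchanged.

The remainders are bounded at $t=0$, and $|\partial_tR_i|\le Ce^{-\lambda t/2}$. For each fixed $t$, they tend to $0$ with $z$, by Lemma 4.4. Consequently,
$$|R_i|\le C,\qquad\lim_{z\to0}\ \sup_{t\ge0}|R_i(t,z)|=0. \tag{15}$$

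*Step 2: the two densities at $p_*$ are comparable.* From (14) and (15), we obtain
$$-C\le B^+\le C(1+\tau z),\qquad C^{-1}\sigma z-C\le A^+\le C+\sigma z\,e^{C(1+\tau z)}. \tag{16}$$
By (13), $I=\int_0^\delta e^{-A^+}dz+O(e^{-A^+(t,\delta)})$. Let $z_0=\delta/(1+\sigma+\tau)$. By (16) and its mirror, $A^\pm$ and $B^\pm$ are bounded on $[0,z_0]$, and
$$\frac{z_0}C\le I\le\frac C{1+\sigma},\qquad\frac{z_0}C\le J\le\frac C{1+\tau}. \tag{17}$$
Lemma 2.2(3), applied to $(p_*,p_*+z_0]$, gives $C^{-1}\alpha z_0\le\gamma(J+Cz_0)$. This inequality and its mirror yield
$$r\le C\,\frac{1+\sigma+\tau}{1+\tau},\qquad\frac1r\le C\,\frac{1+\sigma+\tau}{1+\sigma}.$$
We may assume $C\ge1$. Then $\tau'\le2C\sigma'$ whenever $\tau\ge\sigma$, so that $\tau\le2C\sigma$ for all $t$. Likewise $\sigma\le2C\tau$. Hence $r$ stays between two positive constants.

Moreover, $\sigma\to\infty$. Otherwise $\int_0^\infty S_t(p_*)\,dt=\int J\,d\sigma$ would be finite, and $\alpha$ would be bounded below by (12). By (17), $D_t(p_*)=\alpha I$ would then be bounded below, whereas it tends to $0$.

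*Step 3: blow-up.* Let $t_k\to\infty$ and $\sigma_k=\sigma(t_k)$. For $s\in[0,1]$, define $t_k(s)$ by $\sigma(t_k(s))=s\sigma_k$. After extraction, $r(t_k(\cdot))$ converges weakly-$*$ in $L^\infty(0,1)$ to a control $\rho$. Its values lie in $[r_-,r_+]$, where $r_-=\liminf r$ and $r_+=\limsup r$.

By (14) and (15), the functions $(A^+,B^+)(t_k(s),z/\sigma_k)$ solve (3) with the controls $(1,r(t_k(\cdot)))$, up to errors which vanish uniformly on each rectangle $[0,1]\times[0,Z]$. They are bounded there by (16), so that the integral terms are uniformly Lipschitz.

By the Arzelà–Ascoli theorem and the uniqueness in Lemma 3.1, these functions converge locally uniformly to the solution of (3) with the controls $(1,\rho)$. Similarly, the rescaled pair $(A^-,B^-)$ converges to the solution with the controls $(\rho,1)$. The lower bound on $A^+$ in (16) and its mirror justify dominated convergence:
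$$\sigma_kI(t_k)\to\mathcal I[1,\rho],\qquad\sigma_kJ(t_k)\to\mathcal I[\rho,1]. \tag{18}$$

*Step 4: the ratio $r$ tends to $1$.* Let
$$\varphi=\log r+\int_t^\infty(\varepsilon_b-\varepsilon_s)(t',p_*)\,dt'.$$
This function is bounded, and $\varphi-\log r\to0$. By (12),
$$\frac{d\varphi}{d\log\sigma}=\sigma\,(rI-J).$$
A bounded $C^1$ function on a half-line approaches its upper limit along a sequence on which its derivative tends to $0$. This is the fluctuation lemma [6]: use local maxima if the function has no limit, and the mean value theorem otherwise. The same holds for the lower limit.

Suppose that $r_+r_-\ge1$. We apply Step 3 along such a sequence for the upper limit. By (18) and the scaling in Lemma 3.1,
$$\mathcal I[\rho,1]=r_+\,\mathcal I[1,\rho]=\mathcal I\big[1/r_+,\ \rho/r_+\big].$$
But $\rho\ge r_-\ge1/r_+$ and $1\ge\rho/r_+$. Proposition 3.2 then forces $\rho=1/r_+$ and $\rho=r_+$ almost everywhere. Thus $r_+=1$, and $r_-\ge1$.

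If $r_+r_-\le1$, we use the lower limit and obtain $\mathcal I[\rho,1]=\mathcal I[1/r_-,\rho/r_-]$. Now $\rho\le1/r_-$ and $1\le\rho/r_-$, so that $r_-=1$ and $r_+\le1$. In both cases, $r\to1$.

Every limit in Step 3 therefore has $\rho=1$. By Corollary 3.3, $\sigma I\to L$ and, for each real $z$,
$$\frac{m(t,p_*+z/\sigma)}\alpha\to U(z),\qquad\frac{n(t,p_*+z/\sigma)}\gamma\to U(-z),\qquad\frac\sigma\gamma\,D_t\Big(p_*+\frac z\sigma\Big)\to\int_z^\infty U. \tag{19}$$

*Step 5: the time scale.* Let $\hat\gamma=\gamma\exp\int_t^\infty\varepsilon_s(t',p_*)\,dt'$. Then $\hat\gamma\sim\gamma$ and $\hat\gamma'=-\alpha I\hat\gamma$. Hence
$$\Big(\frac\sigma{\hat\gamma}\Big)'=\frac\gamma{\hat\gamma}\,(1+r\sigma I)\longrightarrow1+L .$$
Since $\sigma'=\gamma$, we conclude that
$$\frac\gamma\sigma\sim\frac\theta t,\qquad\sigma=t^{\theta+o(1)},\qquad\alpha\sim\gamma=\sigma^{-L+o(1)}. \tag{20}$$

*Step 6: the last trades.* By (16), $\int_0^ze^{-A^+}\le C\min(z,1/\sigma)$. Inserting this bound in (14) gives $B^+\le C+C\log(1+\sigma z)$. The same holds for $B^-$. Together with (13), (16) and (17), we obtain, for $0\le z\le\delta\sigma$,
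$$\frac\sigma\gamma D_t\Big(p_*+\frac z\sigma\Big)+\frac\sigma\gamma S_t\Big(p_*-\frac z\sigma\Big)+\frac{n(t,p_*-z/\sigma)}\gamma\le Ce^{-z/C}, \tag{21}$$
$$\frac\sigma\gamma D_t\Big(p_*-\frac z\sigma\Big)+\frac{n(t,p_*+z/\sigma)}\gamma\le C(1+z)^C .$$
In the variable $z=\sigma(p-p_*)$, the restriction of $D_t(p)\,\nu_t(dp)$ to the window has the form $(\gamma/\sigma)^2G_t(z)\,dz$. By (19) and the bounds above, $G_t\to G$ in $L^1(\mathbb R)$.

The mass of $D_t(p)\,\nu_t(dp)$ outside the window is at most
$$N_s(0)\,D_t(p_*+\delta)+N_b(0)\,S_t(p_*-\delta)\le Ce^{-\sigma/C}=o(t^{-2}).$$
By (10) and (20), the image of $t^2h'(t)$ under $p\mapsto\sigma(p-p_*)$ thus converges in total variation to $\theta^2G(z)\,dz$.

By (8), this proves item 3, as well as $t^2\Gamma\to\theta^2L(L+2)=1-\theta^2$. Integrating in time gives $tV\to1-\theta^2$. Item 2 follows from Theorem 4.2(3).

*Step 7: the final state.* For small $z>0$, define $t_z$ by $\sigma(t_z)=1/z$. By (19), $m(t_z,p_*-z)\sim U(-1)\,\alpha(t_z)$. By (21),
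$$\int_{t_z}^\infty S_t(p_*-z)\,dt\le C\int_{1/z}^\infty e^{-\sigma z/C}\,\frac{d\sigma}\sigma\le C .$$
By (12), the ratio $m_\infty(p_*-z)/\alpha(t_z)$ therefore stays between two positive constants. Then (20) gives $m_\infty(p_*-z)=z^{L+o(1)}$. The mirror argument treats $n_\infty$, which proves item 4.

In particular, there are surviving buyers and surviving sellers arbitrarily close to $p_*$. Hence $p_-=p_*=p_+$. ∎

**Remark 4.2 (The side of the last prices).** By (8), the proportion of trades made below $p_*$ at time $t$ tends to $(L+1)/(L+2)$, which exceeds $3/5$. The asymmetry comes from the rule that firm agents trade at the seller's price.

## 5 Illustration

The reference market of [8] has equally many buyers and sellers. Their reservation prices are Gaussian and truncated below at $500$, which we read as conditioning. The opening prices are $x=v(1-u)$ and $y=c(1+w)$, with $u$ uniform on $[0.15,0.35]$ and $w$ uniform on $[0.15,0.45]$. These data satisfy (A1), (A3) and (A4), with $\underline p=500$ and $\overline p=\infty$.

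Theorem 4.6 thus applies to this market for every $\Lambda$ satisfying (A2), with no further hypothesis. In particular, the positive gap $p_+-p_-$ reported in the particle simulations of [8] is absent from the corresponding kinetic equation.

Equation (7) gives the expansion $U(z)=1-z+z^2/4+z^3/18-\cdots$. A rough quadrature yields
$$L\approx0.74,\qquad\theta\approx0.57,\qquad1-\theta^2\approx0.67 .$$
These decimals are only indicative, and none of the proofs uses them.

## 6 Conclusion

Under (A1) and (A2), the souk is exhausted at rate $O(1/t)$, unless one side vanishes or shrinks to a single atom. When the data are also regular and both sides survive, the concessions affect the closing price and the scale of the last prices around it. They do not affect the leading term of the remaining volume, the exponents, or the limiting law, all of which are determined by equation (7).

Several questions remain open. We do not locate $p_*$ relative to the Walrasian price, and we give no rate in the cases excluded from Theorem 4.2. Theorem 4.6(4) suggests that a market of $N$ agents ends with a gap of order $N^{-\theta+o(1)}$. We have not proved this, as it would require control of the particle system up to its last trade.
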